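# 2D LDPC Codes of Bounded Column Weight That Correct Rectangular Bursts of Every Shape

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kamabe and Lu gave a two dimensional LDPC code with $p^3$ distinct parity checks that corrects burst erasures of size $p\times(2p-1)$. We show that for every large $A$ there is a binary two dimensional code with $A+O(A^{20/21})$ checks and column weight at most 24 in which peeling corrects every rectangular burst of area at most $A$. One code handles all aspect ratios, on an array of any size. At least $A$ checks are necessary, so the redundancy is asymptotically optimal. We also determine exactly which burst sizes the code of Kamabe and Lu corrects.**

## I. Introduction

In two dimensional magnetic recording (TDMR), one defect of the medium can erase a region covering several tracks. The shape of the region is not known when the code is designed.

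Matcha et al. [1] built a two dimensional LDPC code from cubes of side $p$ and guaranteed the correction of $p\times p$ bursts. The main theorem of Kamabe and Lu [2, Theorem 1] raises this to $p\times(2p-1)$ for a modified code, which has $p^3$ distinct checks and column weight at least $p$. Recently Kumar and Garani [3] obtained codes of girth at least 6 and at least 8, again with the guarantee $p\times p$.

For bursts of one prescribed size, interleaved single parity checks are optimal. In one dimension, permuted spatially coupled codes are also asymptotically optimal [4]. The problem is harder when all rectangles of area $A$ must be handled together. The Fibonacci lattice of Chor et al. [5] gives an interleaver for this purpose with about $\sqrt5A$ checks, and they proved that $\sqrt5$ is optimal in the continuous version of their problem. One could instead use a code designed for memoryless erasures, but the density of such codes must grow as the gap to capacity tends to zero [6].

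We prove that $(1+o(1))A$ checks and a fixed column weight are enough. The construction draws on several known ideas. It uses a golden ratio coloring as in [5]. It matches cells to resources as in replicated declustering [7], [8]. It shifts blocks of bits as in zigzag decodable codes [9], and it terminates a chain of layers as in spatial coupling [10].

## II. Preliminaries

We write $\#S$ for the size of a set $S$ and put $[N]=\{0,\dots,N-1\}$. The binary entropy function is $H$. Let $\theta=(1+\sqrt5)/2$ and $\theta'=(1-\sqrt5)/2$.

A *burst*, or *rectangle*, of size $a\times b$ is the product of a set of $a$ consecutive integers and a set of $b$ consecutive integers. Its area is $ab$.

We specify a code by a finite set of checks and by the checks adjacent to each position of $\mathbb Z^2$. The number of checks adjacent to a position is its *column weight*. A binary word on a finite array is a code word if the bits adjacent to each check have even sum.

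The *peeling decoder* repeatedly finds a check adjacent to exactly one erased bit and solves for that bit. A *stopping set* is a nonempty set of positions such that no check is adjacent to exactly one of them. Peeling succeeds if and only if the erased set contains no stopping set.

Correcting $A$ erasures requires at least $A$ checks. With column weight one, correcting all bursts of area at most $A$ requires $2A-O(\sqrt A)$ checks. Indeed, any two positions $(j,k)$ with $|j|+|k|\le\sqrt A-1$ lie in a common burst of area at most $A$, so they need different checks.

We use two standard results.

*Hoeffding's inequality* [11]. Draw $\nu$ values without replacement from a population in the interval $[1,4]$ with mean $\mu$. Their sum exceeds $(\mu+\delta)\nu$ with probability at most $\exp(-2\nu\delta^2/9)$.

*Isolation lemma* [12]. Give the elements of an $m$-element set independent uniform weights in $\{1,\dots,W\}$. Any fixed nonempty family of subsets has a unique member of least weight with probability at least $1-m/W$. If all members have the same size, the weights may be taken in $[W]$ instead.

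## III. 2D-LDPC Codes

### A. Code of Kamabe and Lu

Let $p$ be an odd prime and let $\phi(x)=((x-1)\bmod(p-1))+1$. The code $C_{\rm KL}$ of [2] is defined on the positions $1\le j\le hp$, $1\le k\le wp$ by $cp$ layers of checks. Give $(j,k)$ the *slope*
$$s(j,k)=\phi(\lceil j/p\rceil)\,\phi(\lceil k/p\rceil)\in\mathbb F_p\setminus\{0\}.$$
Suppose $c\ge p^2$, which holds under the hypothesis of [2, Theorem 1]. By [2, (8)], the distinct checks are then indexed by $(\rho,t,v)\in\mathbb F_p^3$, and $(j,k)$ is adjacent to $(\rho,t,v)$ exactly when
$$j\equiv\rho,\qquad k+t\,s(j,k)\equiv v\pmod p. \tag{1}$$

### B. Code for Bursts of Every Shape

Let $A$ be a large integer. Put
$$T=\lceil A^{1/21}\rceil,\qquad \delta=1/T,\qquad \nu=\lceil20T^2\ln A\rceil,$$
$$W=\lceil10^6\,T\nu^3\ln A\rceil,\qquad L=TW,\qquad D=TL.$$
Let $n$ be the least multiple of $\nu$ with
$$(2-\delta)n\ge(1+\delta)^2A/D. \tag{2}$$
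Since $D=O(T^9\ln^4A)$, for large $A$ we have
$$2DT\le\sqrt A,\qquad T\sqrt A\le n\le A,\qquad T\ge30. \tag{3}$$

For $(x,y)\in\mathbb Z^2$, write
$$x-\lfloor ny\theta\rfloor=\kappa+nq,\qquad \kappa\in[n],\ q\in\mathbb Z. \tag{4}$$
We call $\kappa$ the *color* of $(x,y)$, and $\tau(x,y)=(\kappa,\ q\bmod3,\ y\bmod3)$ its *type*.

The code depends on three choices, which are made in Lemmas 5 and 7.

1) The colors are partitioned into *groups* of size $\nu$.

2) Each group $V$ has its own set $Y_V$ of $2\nu$ *lines*, and a bipartite graph joins $V$ to $Y_V$. A color is joined to at most 12 lines, and a line to at most 6 colors. We write $N(\cdot)$ for neighborhoods. For a type $\tau$ of color $\kappa$ we put $N(\tau)=N(\kappa)$.

3) Each pair $(\tau,e)$ with $e\in N(\tau)$ has a *delay* $d(\tau,e)\in[W]$.

There are $2n$ lines in all. The checks are the triples $(t,e,i)$, where $t\in[T+1]$, $e$ is a line and $i\in[L+W]$. We call $t$ the *layer* of the check.

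The *slice* of a position $(j,k)$ is $t=(j+k)\bmod T$. Write
$$j=xD+\ell T+\rho,\qquad k=x^*D+\ell^*T+\rho^*,$$
with $\ell,\ell^*\in[L]$ and $\rho,\rho^*\in[T]$. Put $\tau=\tau(x,k)$ and $\tau^*=\tau(x^*,j)$. The position $(j,k)$ is adjacent to the checks
$$(t,\ e,\ \ell+d(\tau,e)),\qquad e\in N(\tau), \tag{5}$$
$$(t+1,\ e,\ \ell^*+d(\tau^*,e)),\qquad e\in N(\tau^*). \tag{6}$$
We denote the resulting code by $C_A$.

We call $(x,k)$ the *segment* of $(j,k)$. Since $\rho\equiv t-k\pmod T$, a position is determined by its segment, its slice and $\ell$.

## IV. Burst Erasure Correction

Our main result concerns $C_A$.

***Theorem 1:*** For every sufficiently large $A$, the three choices in Subsection III-B can be made so that the following hold on every finite array.

1) The peeling decoder of $C_A$ corrects every burst erasure of size $a\times b$ with $ab\le A$.

2) Every column weight is at most 24.

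3) The number of checks is $A+O(A^{20/21})$.

On an array of $N$ bits the rate is therefore at least $1-(A+O(A^{20/21}))/N$. Taking $A=2p^2-p$ with $p$ large, we correct the bursts of [2], and all other rectangles of that area, with $(2+o(1))p^2$ checks. With the $p^3$ checks of [2], we correct all rectangles of area up to $(1-o(1))p^3$.

The next theorem shows that no finer analysis of $C_{\rm KL}$ could give such a guarantee, since $C_{\rm KL}$ already fails on a burst of size $1\times2p$. It also shows that $C_{\rm KL}$ corrects some bursts much larger than those in [2] if all its equations are solved together.

***Theorem 2:*** Let $c\ge p^2$, $h\ge p$, $w\ge2$, $a\le hp$ and $b\le wp$. Every burst erasure of size $a\times b$ is uniquely correctable in $C_{\rm KL}$ if and only if
$$(a\le p\ \text{ and }\ b\le2p-1)\quad\text{or}\quad(a\le p(p-1)\ \text{ and }\ b\le p-1).$$

The proof of Theorem 1 rests on six lemmas. Lemmas 3–6 show that the segments of a burst can be matched to distinct lines. Lemmas 7 and 8 turn such a matching into successful peeling.

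Lemmas 3 and 4 hold for every positive integer $n$. They use the lattice
$$\Gamma=\{(q+y\theta,\ y):q,y\in\mathbb Z\}.$$
Let $R$ be a rectangle of size $a\times b$ with least corner $(x_0,y_0)$. Put $\alpha=a/n$ and $Q=[0,\alpha)\times[0,b)\subset\mathbb R^2$. By (4), the points of color $\kappa$ in $R$ correspond bijectively to the points $g\in\Gamma$ with
$$g+(\kappa/n,0)\in(x_0/n,y_0)+Q. \tag{7}$$
The type records $\kappa$ and the class of $g$ modulo $3\Gamma$.

***Lemma 3:*** Suppose $1.9n\le ab\le2n$. Every real translate of $Q$ contains at least one and at most four points of $\Gamma$, and these are distinct modulo $3\Gamma$. Hence every color occurs in $R$ between one and four times, and the points of $R$ have distinct types.

*Proof:* A translate of $Q$ contains exactly $b$ consecutive integer values of $y$.

For the lower bound, it suffices to show that $b$ consecutive multiples of $\theta$ leave no gap longer than $1.9/b$ on the circle $\mathbb R/\mathbb Z$. This is clear for $b=1$. Otherwise let $F_i\le b<F_{i+1}$ with $i\ge3$, where $F_1=F_2=1,\dots$ are the Fibonacci numbers.

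For $y\in[F_i]$, one of $y+F_{i-1}$ and $y-F_{i-2}$ lies in $[F_i]$. We have $F_m\theta\equiv-\theta'^m\pmod1$, so these two moves change $y\theta$ by $-\theta'^{\,i-1}$ and $\theta'^{\,i-2}$ modulo 1. The two numbers have the same sign. Thus every gap is at most $\theta^{2-i}$. Since $b<\theta^{i+1}/\sqrt5$, this is less than $\theta^3/(\sqrt5\,b)<1.9/b$.

For the other claims, identify a point of $\Gamma$ with $\xi=q+y\theta\in\mathbb Z[\theta]$. Its conjugate is $\xi'=q+y\theta'=\xi-\sqrt5y$. For the points in a translate of $Q$, let $\Delta$ and $\Delta'$ be the diameters of the sets of values $\xi$ and $\xi'$. Then $\Delta<\alpha\le2$ and $\Delta'<2+\sqrt5(b-1)<\sqrt5b$. Therefore
$$\Delta\Delta'<2\sqrt5. \tag{8}$$
For nonzero $\omega\in\mathbb Z[\theta]$, the number $|\omega\omega'|$ is a positive integer. Two points differing by $3\omega$ would give $\Delta\Delta'\ge9$, contrary to (8).

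Suppose there are five points. Two of them are congruent modulo $2\Gamma$, so they have the form $\xi_0\pm\omega$ with $\xi_0,\omega\in\mathbb Z[\theta]$. By (8), $|\omega\omega'|=1$, so $\omega$ is a unit. Replace each point $\xi$ by $(\xi-\xi_0)/\omega$. The points stay in $\mathbb Z[\theta]$, the product $\Delta\Delta'$ is unchanged, and $\pm1$ are now among the points.

Both diameters are now at least 2, so both are less than $\sqrt5$. Every point therefore satisfies $|\xi|,|\xi'|<\sqrt5-1$. But for $y\ne0$,
$$\max(|\xi|,|\xi'|)=\tfrac12\big(|2q+y|+\sqrt5|y|\big)\ge\theta>\sqrt5-1.$$
Only the three points $-1,0,1$ remain, a contradiction. ∎

For a set $V$ of colors, let $X(R,V)$ be the set of types of those points of $R$ whose color is in $V$.

***Lemma 4:*** Fix $a,b$ with $1.9n\le ab\le2n$, and a nonempty set $V$ of colors. As $R$ runs over all rectangles of size $a\times b$, the set $X(R,V)$ takes at most $(129\,\#V)^2$ values.

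*Proof:* Replace $(x_0/n,y_0)$ in (7) by an arbitrary $z\in\mathbb R^2$. The resulting set of types depends only on $z$ modulo $3\Gamma$. Lemma 3 and the symmetry $\Gamma=-\Gamma$ give $\Gamma+Q=\mathbb R^2$. Hence $3\Gamma+3Q=\mathbb R^2$, and we may assume $z\in3Q$.

Then $z+Q\subset4Q$, which is a union of 16 translates of $Q$. By Lemma 3, at most $64\,\#V$ points $g+(\kappa/n,0)$ with $\kappa\in V$ lie in $4Q$. Such a point lies in $z+Q$ exactly when each coordinate of $z$ lies in a certain left-open, right-closed interval. The endpoints cut each axis into at most $128\,\#V+1$ intervals, and the set of types is constant on each product of two of them. ∎

The next lemma is a first moment argument of the kind introduced by Pinsker [13].

***Lemma 5:*** For all large $\nu$ there is a bipartite graph between sets $V$ and $Y$ with $\#V=\nu$ and $\#Y=2\nu$, having degrees at most 12 on $V$ and at most 6 on $Y$, such that
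$$\#N(S)\ge\min(4\,\#S,\ \nu+\#S)\qquad\text{for all }S\subset V. \tag{9}$$

*Proof:* Give 12 sockets to each vertex of $V$ and 6 to each vertex of $Y$. Join them by a uniformly random bijection and merge parallel edges. We use
$$2^{mH(i/m)}/\sqrt{8i}\le\binom mi\le2^{mH(i/m)}\qquad(0<i<m).$$
Put $G(\sigma)=11H(\sigma)-2H(2\sigma)-24\sigma$.

Suppose (9) fails for a set of size $s$ with $1\le s\le\nu/3$. Its neighborhood then lies in some set of size $4s$. With $\sigma=s/\nu$, this has probability at most
$$\binom\nu s\binom{2\nu}{4s}\binom{24s}{12s}\Big/\binom{12\nu}{12s}\le\sqrt{96s}\;2^{-\nu G(\sigma)}.$$

Suppose (9) fails for a set $S$ of size $\nu-u>\nu/3$. Then more than $u$ vertices of $Y$ have all their neighbors in $V\setminus S$, which forces $u\ge1$. With $\sigma=u/(2\nu)<1/3$, this has probability at most
$$\binom\nu u\binom{2\nu}u\binom{12u}{6u}\Big/\binom{12\nu}{6u}\le\sqrt{48u}\;2^{-\nu(10H(\sigma)-H(2\sigma)-24\sigma)}\le\sqrt{48u}\;2^{-\nu G(\sigma)}.$$
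The last step uses $H(2\sigma)\ge H(\sigma)$.

On $(0,1/3]$ the second derivative of $G-H/4$ is
$$-\frac1{\sigma\ln2}\left(\frac{10.75}{1-\sigma}-\frac4{1-2\sigma}\right)<0.$$
The function $G-H/4$ vanishes at 0 and equals $8.75H(1/3)-8>0$ at $1/3$. Hence $G(\sigma)\ge H(\sigma)/4\ge(\sigma/4)\log_2(1/\sigma)$ on this interval. The total failure probability is thus at most
$$2\sum_{i\ge1}\sqrt{96i}\,\min(1/3,\ i/\nu)^{i/8},$$
which tends to 0 by dominated convergence. ∎

We use a copy of this graph for every group. A *matching* of a set $X$ of types is an injective map $M$ from $X$ to the lines with $M(\tau)\in N(\tau)$. Its *delay* is $\sum_{\tau\in X}d(\tau,M(\tau))$.

***Lemma 6:*** Let $X$ be a set of at most $2\nu$ types with colors in a group $V$. If each color of $V$ occurs in $X$ between one and four times, then $X$ has a matching.

*Proof:* Let $X'\subset X$ have color set $S$. Then $\#X'\le4\,\#S$. Each color outside $S$ accounts for at least one element of $X\setminus X'$, so also $\#X'\le2\nu-(\nu-\#S)=\nu+\#S$. By (9), Hall's condition holds. ∎

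Let
$$B=\{\lfloor(1+\delta)^i\rfloor:\ i\ge0,\ (1+\delta)^i\le2\sqrt A\}.$$
For large $A$ we have $\#B\le2T\ln A$. Call a rectangle *standard* if its size is $\lfloor(2-\delta)n/b\rfloor\times b$ for some $b\in B$. By (3), $b\le2\delta n$, so its area lies between $(2-3\delta)n\ge1.9n$ and $(2-\delta)n$. Lemmas 3 and 4 therefore apply to standard rectangles.

***Lemma 7:*** The groups and the delays can be chosen so that, for every standard rectangle $R$ and every group $V$, the set $X(R,V)$ has exactly one matching of least delay.

*Proof:* Choose the partition uniformly at random. For a fixed standard $R$, the numbers of occurrences of the colors lie in $[1,4]$ and have mean at most $2-\delta$. Each group is a uniformly random set of $\nu$ colors. Hoeffding's inequality gives
$$\Pr\{\#X(R,V)>2\nu\}\le\exp(-2\nu\delta^2/9)\le A^{-40/9}.$$
This event depends on $R$ only through $X(R,[n])$. By Lemma 4, the number of events to exclude is at most $(n/\nu)\,\#B\,(129n)^2\le A^4$. So some partition satisfies $\#X(R,V)\le2\nu$ for all standard $R$ and all $V$. Fix such a partition. By Lemmas 3 and 6, every $X(R,V)$ has a matching.

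Now fix $V$ and choose its delays independently and uniformly from $[W]$. There are at most $\#B\,(129\nu)^2$ sets $X(R,V)$, and each involves at most $24\nu$ pairs $(\tau,e)$. By the isolation lemma, the probability that uniqueness fails for one of them is at most
$$2T\ln A\cdot(129\nu)^2\cdot24\nu/W<0.8.$$
Suitable delays therefore exist for $V$. Different groups share no delays, so each group can be treated separately. ∎

The last lemma is a form of the zigzag principle [9]. A closely related criterion in terms of cycles appears in [14].

***Lemma 8:*** Suppose a set $X$ of types has exactly one matching $M$ of least delay. Make $(\tau,\ell)\in X\times[L]$ adjacent to the checks $(e,\ \ell+d(\tau,e))$ for $e\in N(\tau)$. Then $X\times[L]$ contains no stopping set.

*Proof:* Let $\Sigma$ be a stopping set. For each type $\tau$ occurring in $\Sigma$, let $\ell(\tau)$ be the least $\ell$ with $(\tau,\ell)\in\Sigma$. The check $(M(\tau),\ \ell(\tau)+d(\tau,M(\tau)))$ is adjacent to $(\tau,\ell(\tau))$, and hence to a second element of $\Sigma$. A check is adjacent to at most one element of each type, so this second element has a type $\tau'\ne\tau$. We obtain $M(\tau)\in N(\tau')$ and
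$$\ell(\tau')+d(\tau',M(\tau))\le\ell(\tau)+d(\tau,M(\tau)). \tag{10}$$

Iterating $\tau\mapsto\tau'$ leads to a cycle $\tau_1,\dots,\tau_m,\tau_{m+1}=\tau_1$ of $m\ge2$ distinct types. Summing (10) around the cycle gives
$$\sum_i d(\tau_{i+1},M(\tau_i))\le\sum_i d(\tau_i,M(\tau_i)).$$
Assigning $M(\tau_i)$ to $\tau_{i+1}$ for each $i$ produces a different matching whose delay is no larger than that of $M$. This is a contradiction. ∎

*Proof of Theorem 1:* Make the choices of Lemmas 5 and 7. Claim 2) follows from (5) and (6). By the minimality of $n$ in (2), the number of checks is
$$(T+1)\,2n\,(L+W)=2nD(1+\delta)^2\le\frac{(1+\delta)^4}{1-\delta/2}A+O(\nu D).$$
Since $\delta\le A^{-1/21}$ and $\nu D=O(A^{11/21}\ln^5A)$, claim 3) follows.

For claim 1), let $E$ be a burst of size $a\times b$ with $ab\le A$. First suppose $a\ge b$, so that $b\le\sqrt A$. The segments of the positions of $E$ form a rectangle of size $a'\times b$ with $a'\le a/D+2$. By (3),
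$$a'b\le A/D+2\sqrt A\le(1+\delta)A/D.$$
Take the least $i\ge0$ with $(1+\delta)^i\ge b$, and put $\tilde b=\lfloor(1+\delta)^i\rfloor$. Then $\tilde b\in B$ and $b\le\tilde b\le(1+\delta)b$. By (2), $a'\tilde b\le(2-\delta)n$. Hence all these segments lie in one standard rectangle $R$.

Suppose $\Sigma\subset E$ is a stopping set, and let $t$ be the least slice that meets $\Sigma$. Choose a group $V$ containing the color of the segment of some position of $\Sigma$ in slice $t$. Let $\Sigma'$ consist of the positions of $\Sigma$ in slice $t$ whose segment has its color in $V$.

Consider the checks $(t,e,i)$ with $e\in Y_V$. An adjacency (6) to such a check comes from slice $t-1$, which does not meet $\Sigma$. So these checks meet $\Sigma$ only through (5), and only in $\Sigma'$. None of them is adjacent to exactly one element of $\Sigma'$.

By Lemma 3 the segments in $R$ have distinct types. The map $(j,k)\mapsto(\tau(x,k),\ell)$ is therefore injective on $\Sigma'$. Its image is a stopping set in $X(R,V)\times[L]$ in the sense of Lemma 8. This contradicts Lemmas 7 and 8.

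If $a<b$, use the segments $(x^*,j)$ and let $t$ be the greatest slice that meets $\Sigma$. The checks in layer $t+1$ then meet $\Sigma$ only through (6), and the same argument applies. ∎

The rows are sparse as well. A line has at most 6 colors, and each color occurs at most four times in a standard rectangle. So a check meets a square of side $\lfloor\sqrt A\rfloor$ in at most 24 positions through (5) and at most 24 through (6). On an array of $N$ bits with both sides at least $\sqrt A$, every row weight is therefore $O(N/A)$.

Over a large alphabet, if peeling is not required, the lemmas give the lower bound of $A$ checks with equality.

***Corollary 9:*** Let $A$ be even and sufficiently large, and let $\mathbb F$ be a finite field with more than $10^4A^{7/2}$ elements. There is a code over $\mathbb F$ with exactly $A$ checks and column weight at most 12 in which every burst erasure of area at most $A$ is uniquely correctable.

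*Proof:* Take $n=\nu=A/2$, so there is a single group, and use its $A$ lines as checks. The column of position $(x,y)$ has an indeterminate $Z_{\tau,e}$ in row $e\in N(\tau)$, where $\tau=\tau(x,y)$, and zeros elsewhere.

Every burst of area at most $A$ lies in a rectangle $R$ of size $\lfloor A/b\rfloor\times b$ or $b\times\lfloor A/b\rfloor$ with $b\le\sqrt A$. Its area is between $1.9n$ and $2n$. By Lemmas 3 and 6, its types are distinct and have a matching. The minor on the columns of $R$ and the matched rows is therefore a nonzero polynomial of degree at most $A$.

By Lemma 4 we need at most $2\sqrt A\,(129A/2)^2$ such minors. Their product has degree less than $\#\mathbb F$, so some substitution from $\mathbb F$ makes all of them nonzero. ∎

*Proof of Theorem 2:* A burst is uniquely correctable exactly when it supports no nonzero code word. Fix $\rho\in\mathbb F_p$. For a binary word, let $f(u,s)\in\mathbb F_2$ be the sum of its bits with $j\equiv\rho$, $k\equiv u$ and slope $s$. By (1), the checks with first index $\rho$ are
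$$\sum_s f(v-ts,\ s)=0,\qquad t,v\in\mathbb F_p.$$
Add the $p$ checks with $v=u+ts_0$. As $p$ is odd, the result is
$$f(u,s_0)=\sum_{s\ne s_0}\sum_{u'}f(u',s),$$
and the right side does not depend on $u$. Hence these checks hold if and only if each $f(\cdot,s)$ is constant and an even number of the constants are 1.

Let $a\le p$ and $b\le2p-1$. The burst has at most one row with $j\equiv\rho$. Two positions in this row with the same pair $(u,s)$ are at distance at least $p(p-1)\ge2p$, so the pairs within the burst are distinct. A code word supported in the burst and nonzero on this row would have $f\ne0$. It would then have at least $2p$ ones in the row, which is impossible.

Let $a\le p(p-1)$ and $b\le p-1$. The rows with $j\equiv\rho$ have distinct values of $\phi(\lceil j/p\rceil)$, and the columns are distinct modulo $p$. So the pairs $(u,s)$ are again distinct. Some residue $u$ is missed, which forces $f=0$. A code word supported in the burst is therefore zero.

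Conversely, the sets
$$\{1\}\times\{1,\dots,2p\},\qquad\{1,\ p+1\}\times\{1,\dots,p\},\qquad\{1,\ p(p-1)+1\}\times\{1\}$$
are supports of code words. The first two consist of the complete classes of slopes 1 and 2, and the third has $f=0$. They exclude, respectively, $b\ge2p$, the case where $a>p$ and $b\ge p$, and $a>p(p-1)$. These are all the remaining sizes. ∎

## V. Conclusion

A single binary LDPC code of column weight at most 24 can correct all rectangular bursts of area at most $A$ by peeling, with asymptotically the least possible number of checks. We have also found the exact set of burst sizes correctable by the code of [2].

Theorem 1 is an asymptotic existence result with large constants, and it makes no claim about girth or minimum distance. The least column weight for which $(1+o(1))A$ checks suffice lies between 2 and 24. Its exact value remains open.
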